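\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\klu}{\overline{\mathrm{kl}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Second-Order Complexity Bounds: PAC-Bayes Objectives with an Iterated-Logarithm Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order complexity bound, as introduced by Warrell and Gerstein, certifies a stochastic classifier through a learned predictor of its generalization gap. Its strength depends on the PAC-Bayes inequality used to validate that predictor. Here, we improve both the bound and the underlying inequality. We show that the overhead $\log(2\sqrt n)$ in Maurer's PAC-Bayes-kl risk bound can be replaced by $\log(\log n+10)$, for every prior and every loss in $[0,1]$, with all other terms unchanged. A variant has an overhead that is free of the sample size and doubly logarithmic in the complexity. We also show that the overhead cannot be deleted at any confidence level, which refutes the conjectured PAC-Bayes-kl bound going back to Langford. The resulting second-order bound is strictly smaller than the original for all $\delta\le 1/2$ and $n\le10^{51}$. It also accepts real-valued gap predictors, and allows the classifier and the predictor to be trained jointly.
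\end{abstract}

\section{Introduction}

The complexity term of a generalization bound can itself be learned from data [12,19,21]. Warrell and Gerstein [21] develop this idea for probabilistic programs. Their main result, the second-order complexity bound [21, Theorem 2], uses a classifier trained on $n$ auxiliary datasets to predict whether a model's generalization gap exceeds a threshold. This classifier is validated by a PAC-Bayes inequality at a fixed temperature [1], at a cost of order at least $n^{-1/2}$. The model must be independent of the auxiliary data, and real-valued predictors are left to future work.

The natural replacement for that inequality is the PAC-Bayes-kl bound [11,13]. With probability at least $1-\delta$, every posterior $Q$ satisfies
\begin{equation}\label{maurer}
n\,\kl(\hat L(Q),L(Q))\le \KL(Q,P)+\log(1/\delta)+\log(2\sqrt n),
\end{equation}
where $P$ is the prior, and $\hat L$ and $L$ are the empirical and true risks. We call the last term the \emph{overhead}. It dates from Maurer [13] and remains the basis of current certificates [3,6,22], including those with learned complexity measures [19]. Langford [10, Problem 6.1.2] asked whether the overhead can be removed. Foong et al.\ [5] call the resulting statement the \emph{conjectured PAC-Bayes-kl bound}, and leave its validity open.

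The usual proof cannot improve the order of the overhead, since the exponential moment it uses is at least $\sqrt n$ for binary losses [13]. A union bound over a geometric grid of temperatures [4] costs only order $\log\log n$, but it multiplies the KL term by a factor above one. Refining the grid to remove this loss brings back a term of order $\log\KL$; see also [8]. Coin-betting bounds [9] strengthen the left side of Eq.~\ref{maurer}, but keep an overhead of order $\log n$. For a single hypothesis, a constant bet can be optimized after seeing the data at no cost [15], but that result does not cover mixtures over a prior.

In this paper we reduce the overhead to $\log(\log n+10)$, keeping the coefficient of the KL term equal to one (Theorem 1). We give a version that does not involve $n$ (Theorem 2), and show that the conjectured bound is false for every $\delta$ (Theorem 3). We then derive an improved second-order complexity bound (Theorem 4).

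Our main tool is a maximal inequality under which a choice among $J$ temperatures costs $\log\log J+O(1)$, in place of the usual $\log J$. Its closest relatives are weak-type estimates for the heat maximal operator on $\mathbb R^d$. Spector and Stockdale [17] obtained the constant $O(\log d)$, which suggested the rate sought here, and Wang et al.\ [20] improved it to $O(\log\log d)$. Those results concern a single Euclidean heat flow. We need arbitrary product spaces and a different speed for each hypothesis, and we give a direct proof.

\section{Preliminaries: Risks and Resampling}

\textbf{Risks.} Let $\mathbf z=(z_1,\dots,z_n)$ be i.i.d., and let $\ell(h,z)\in[0,1]$ be a jointly measurable loss. Put $L(h)=\E\,\ell(h,z_1)$ and $\hat L(h)=\frac1n\sum_i\ell(h,z_i)$, and write $L(Q)$, $\hat L(Q)$ for their averages over $h\sim Q$. The prior $P$ does not depend on $\mathbf z$. Logarithms are natural.

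Let $\kl(q,p)$ be the binary relative entropy. Set $\kl_+(q,p)=\kl(q,p)$ if $q<p$, and $\kl_+(q,p)=0$ otherwise. We use the standard identity (see [4,7])
\begin{equation}\label{dual}
\kl_+(q,p)=\sup_{\lambda\ge0}C_\lambda(q,p),\qquad C_\lambda(q,p)=-\lambda q-\log(1-p+pe^{-\lambda}).
\end{equation}
The function $C_\lambda$ is convex in $(q,p)$, with $C_0=0$ and $-1/4\le\partial_\lambda^2C_\lambda\le0$. The inverse $\klu(q,\varepsilon)=\sup\{p\in[0,1]:\kl_+(q,p)\le\varepsilon\}$ is nondecreasing in both arguments, and is at most $q+\sqrt{\varepsilon/2}$ by Pinsker's inequality. We also use the change of measure inequality $\int f\,dQ\le\KL(Q,P)+\log\int e^f dP$ for bounded $f$, which is an equality when $dQ\propto e^fdP$.

\textbf{Resampling.} For a bounded measurable function $\phi(\mathbf z)$ and $I\subseteq\{1,\dots,n\}$, let $\phi_I$ be obtained by integrating out the coordinates outside $I$. For $r\in[0,1]$, define
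\[
T_r\phi=\sum_I r^{|I|}(1-r)^{n-|I|}\phi_I,\qquad T^*\phi=\sup_{0\le r\le1}T_r\phi .
\]
Thus $T_r$ keeps each observation with probability $r$, and otherwise redraws it. It preserves positivity and constants. Further, $T_1$ is the identity, $T_rT_s=T_{rs}$, and $\E[\psi\,T_r\phi]=\E[\phi\,T_r\psi]$. If $w$ is bounded and $\E\,w(z_1)=0$, then
\begin{equation}\label{prod}
T_r\prod_i(1+w(z_i))=\prod_i(1+r\,w(z_i)).
\end{equation}
Our first lemma is an instance of Rota's martingale representation [16], combined with Doob's inequality.

\medskip\noindent\textbf{Lemma 1.} \textit{If $0\le\phi\le1$ and $0<\pi\le1$, then $\E(T^*\phi-\pi)_+\le\log(1/\pi)\,\E\phi$.}

\medskip\noindent\emph{Proof.} Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1]$ and independent of $\mathbf z$. Put $I_r=\{i:U_i\le r\}$ and $Y=\max_r\phi_{I_r}(\mathbf z)$. Since $T_r\phi=\E_U\phi_{I_r}$, we have $T^*\phi\le\E_UY$. Given $U$, the sets $I_r$ form a finite increasing chain, along which $\phi_{I_r}$ is a $[0,1]$-valued martingale with mean $\E\phi$. Doob's inequality gives $\Pr(Y>y)\le\E\phi/y$. By Jensen's inequality,
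\[
\E(T^*\phi-\pi)_+\le\E(Y-\pi)_+=\int_\pi^1\Pr(Y>y)\,dy\le\log(1/\pi)\,\E\phi .
\]
\eop

\noindent\textbf{Lemma 2} (Logarithmic Union Bound). \textit{Let $J\ge1$ be an integer. For $j\in\mathbb Z$, let $M_{h,j}(\mathbf z)\ge0$ be jointly measurable, bounded in $\mathbf z$, and of mean one. Suppose that for each $h$ there are an integer $a_h$ and numbers $r_{h,j}\in[0,1]$ such that}
\[
M_{h,j-1}=T_{r_{h,j}}M_{h,j}\ \text{ for all }j,\qquad r_{h,j}=1\ \text{ unless }\ a_h<j\le a_h+J .
\]
\textit{Then, for every $t>0$,}
\[
\Pr\Big(\sup_j\int M_{h,j}\,dP(h)>t\Big)\le\frac{8\log(256J)}{7t}.
\]

The proof thins the bad event greedily, in the spirit of covering arguments such as [18], and then applies a maximum principle.

\medskip\noindent\emph{Proof.} By monotone convergence, we may restrict all indices to $-m\le j\le m$. Let $A_j$ be the event that $j$ is the first index with $\int M_{h,j}dP>t$, and let $A$ be the union of these disjoint events. Set $\pi=1/(16J)$. In increasing order of $j$, define
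\[
G_j=T^*\Big(\sum_{i<j}\phi_i\Big)+(J-1)\pi+\sum_{i<j}(T^*\phi_i-\pi)_+,\qquad \phi_j=\mathbf 1_{A_j}(1-G_j)_+ .
\]
These functions do not depend on $h$, and $\Phi=\sum_j\phi_j$ takes values in $[0,1]$.

We first show that $\E\Phi\le1/t$. Fix $h$, and drop it from $a_h$ and $r_{h,j}$. Put $V_{-m-1}=0$ and $V_j=\phi_j+T_{r_j}V_{j-1}$, so that
\begin{equation}\label{unroll}
V_j=\phi_j+\sum_{i<j}T_{r_{i+1}\cdots r_j}\phi_i .
\end{equation}
We claim that $V_j\le1$ everywhere. At a point where $\phi_j=0$, we have $V_j=T_{r_j}V_{j-1}\le1$ by induction. A point where $\phi_j>0$ lies in $A_j$, and there we split the sum in Eq.~\ref{unroll} into three groups.
\begin{itemize}
\item For $i\ge a+J$, the operator is the identity. These terms vanish, since $\phi_i=0$ on $A_j$.
\item For $i\le a$, the operator does not depend on $i$. These terms total at most $T^*(\sum_{i<j}\phi_i)$.
\item At most $J-1$ terms remain, and each is at most $\pi+(T^*\phi_i-\pi)_+$.
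\end{itemize}
Hence $V_j\le\phi_j+G_j=1$ at this point, which proves the claim. By symmetry of $T_r$,
\[
\E[V_jM_{h,j}]=\E[\phi_jM_{h,j}]+\E[V_{j-1}M_{h,j-1}],
\]
and so $\sum_j\E[\phi_jM_{h,j}]=\E[V_mM_{h,m}]\le1$. Integrating over $P$ and using the definition of $A_j$ gives $t\,\E\Phi\le1$.

Next, we bound $\Pr(A)$ in terms of $\E\Phi$. On $A_j$ we have $1\le\phi_j+G_j$. Also, $\phi_j\le\pi+(T^*\phi_j-\pi)_+$, $J\pi=\frac1{16}$, and $T^*(\sum_{i<j}\phi_i)\le\frac1{16}+(T^*\Phi-\frac1{16})_+$. Therefore
\[
\tfrac78\,\mathbf 1_A\le\big(T^*\Phi-\tfrac1{16}\big)_++\sum_i(T^*\phi_i-\pi)_+ .
\]
Lemma 1 now gives $\frac78\Pr(A)\le(\log16+\log(16J))\,\E\Phi\le\log(256J)/t$. \eop

\section{Higher-order Bounds with Small Overhead}

In the terminology of [21], a higher-order bound is a program whose output is a generalization bound, valid under stated independence conditions on its inputs. We first sharpen the inequality on which such programs rest, and then treat learned complexity. Throughout, $\delta\in(0,1)$ and $\kappa_n=\log n+10$.

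\subsection{PAC-Bayes and Transfer-learning Bounds}

\textbf{Theorem 1} (Iterated-logarithm PAC-Bayes Bound). \textit{For every $n\ge1$, with probability at least $1-\delta$, all posteriors $Q$ satisfy}
\begin{equation}\label{main}
n\,\kl_+(\hat L(Q),L(Q))\le\KL(Q,P)+\log\frac{\log n+10}{\delta}.
\end{equation}

\noindent\emph{Proof.} For a hypothesis $h$, put $u_i=1-\ell(h,z_i)$ and $v=1-L(h)$. For $\lambda\ge0$ and $c=e^\lambda-1$, define
\begin{equation}\label{M}
M_h(\lambda)=\prod_i\frac{1+cu_i}{1+cv}=\prod_i\big(1+b_h(\lambda)(u_i-v)\big),\qquad b_h(\lambda)=\frac{c}{1+cv}.
\end{equation}
This has mean one. Since $b_h$ is increasing, Eq.~\ref{prod} gives
\begin{equation}\label{flow}
M_h(\lambda')=T_{b_h(\lambda')/b_h(\lambda)}M_h(\lambda)\qquad(0<\lambda'\le\lambda).
\end{equation}
As $1+cu\ge e^{\lambda u}$ for $u\in[0,1]$, we also have
\begin{equation}\label{W}
M_h(\lambda)\ge W_h(\lambda):=\exp\big(nC_\lambda(\hat L(h),L(h))\big).
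\end{equation}
Convexity of $C_\lambda$ and change of measure then yield, for all $Q$ and $\lambda$,
\begin{equation}\label{dv}
nC_\lambda(\hat L(Q),L(Q))\le\KL(Q,P)+\log\int M_h(\lambda)\,dP .
\end{equation}

We next discretize the temperature. For all $q,p\in[0,1]$,
\begin{equation}\label{grid}
n\,\kl_+(q,p)\le\tfrac1{32}+\sup_{j=0,1,\dots}nC_{j/\sqrt n}(q,p).
\end{equation}
If $q\ge p$, take $j=0$. If $0<q<p<1$, the supremum in Eq.~\ref{dual} is attained at a stationary point. Some grid point lies within $1/(2\sqrt n)$ of it, and loses at most $n\cdot\frac18\cdot\frac1{4n}=\frac1{32}$. In the remaining cases, $C_\lambda$ is nondecreasing in $\lambda$ and nothing is lost.

The grid is infinite, but each hypothesis needs only a short part of it. For $v>0$, set
\[
\lambda_-=\log\Big(1+\frac1{32nv}\Big),\qquad\lambda_+=\lambda_-+2\log(32n),
\]
so that $e^{-\lambda_+}\le v/(32n)$. For $\lambda\le\lambda_-$, bound each numerator in Eq.~\ref{M} by its value at $\lambda_-$, and each denominator below by $1$. This gives
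\[
M_h(\lambda)\le\big(1+\tfrac1{32n}\big)^nM_h(\lambda_-)\le e^{1/32}M_h(\lambda_-).
\]
For $\lambda\ge\lambda_+$, write each factor as $(u_i+e^{-\lambda}(1-u_i))/(v+e^{-\lambda}(1-v))$. Bound the numerator by its value at $\lambda_+$, and the denominator below by $v$. This gives
\[
M_h(\lambda)\le(1+e^{-\lambda_+}/v)^nM_h(\lambda_+)\le e^{1/32}M_h(\lambda_+).
\]
Let $M_{h,j}$ be the value of $M_h$ at the point of $[\lambda_-,\lambda_+]$ nearest to $j/\sqrt n$. For $v=0$, set $M_{h,j}=1$; by Fubini's theorem, almost surely $M_h(\cdot)\equiv1$ for $P$-almost all such $h$. Thus, almost surely,
\begin{equation}\label{clip}
\int M_h(j/\sqrt n)\,dP\le e^{1/32}\int M_{h,j}\,dP\qquad\text{for all }j\ge0 .
\end{equation}

By Eq.~\ref{flow}, Lemma 2 applies with $J=\lceil2\sqrt n\log(32n)\rceil+1$. Together with Eqs.~\ref{dv}--\ref{clip}, it proves Eq.~\ref{main} with $\frac87e^{1/16}\log(256J)$ in place of $\kappa_n$. Finally, put $x=\log n$. Then $J\le2\sqrt n\,(x+4.5)\le9\exp(x/2+x/4.5)$, so
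\[
\tfrac87e^{1/16}\log(256J)\le1.22\,(7.75+0.73x)\le x+10 .
\]
\eop

Theorem 1 is one-sided, which is what a risk certificate requires. Applying it to $\ell$ and $1-\ell$ gives a two-sided bound with $2\kappa_n$. The sample size can also be removed from the overhead (see Appendix A):

\medskip\noindent\textbf{Theorem 2} (Sample-size-free Bound). \textit{Write $B=\KL(Q,P)+\log(1/\delta)$ and $\beta=\log(B+e^2)$. With probability at least $1-\delta$, all $Q$ satisfy}
\[
n\,\kl_+(\hat L(Q),L(Q))\le B+\log\beta+2\log\log\beta+13 .
\]

Some overhead is nevertheless necessary (see Appendix B):

\medskip\noindent\textbf{Theorem 3} (Failure of the Conjectured Bound). \textit{For every $\delta\in(0,1)$ and all sufficiently large $n$, there are a binary classification problem with zero-one loss and a prior on finitely many classifiers such that}
\[
\Pr\Big(\exists Q:\ n\,\kl_+(\hat L(Q),L(Q))>\KL(Q,P)+\log(1/\delta)\Big)>\delta .
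\]

\textbf{Transfer-Learning.} Let $P$ be trained on data independent of $\mathbf z$. On the event of Theorem 1, any upper bounds $U\ge\hat L(Q)$ and $K\ge\KL(Q,P)$ give
\[
L(Q)\le\klu\big(\min(U,1),\,(K+\log(\kappa_n/\delta))/n\big).
\]
The variational bound of [21, Theorem 1] has the form $U+(K+\log(1/\delta))/\lambda+\lambda/n$, for particular choices of $U$ and $K$. Ours is strictly smaller for every $\lambda>0$, provided $\kappa_n<\delta^{-7}$. Indeed, any $B\ge\log(1/\delta)$ then satisfies $\log\kappa_n<7B$, and Pinsker's inequality gives
\begin{equation}\label{compare}
\klu\Big(q,\frac{B+\log\kappa_n}{n}\Big)<q+2\sqrt{\frac Bn}\le q+\frac B\lambda+\frac\lambda n .
\end{equation}
The proviso holds, for example, whenever $\delta\le1/2$ and $n\le10^{51}$.

\subsection{Second-order Complexity Bounds}

Let $R(f)$ be the risk of a classifier $f$, and $R(f,S)$ its error on a sample $S$. Both extend to stochastic classifiers by averaging. We represent a probabilistic program by a parameter $\theta$, which returns a classifier $f_{\theta,\xi}$ when run with a random seed $\xi$. Besides the training sample $S$, we have i.i.d.\ observations $z_i=(\xi_i,S'_i)$, $i=1,\dots,n$. Here $S'_i$ is a sample of fixed size from the data distribution, and $\xi_i$ is an independent seed. Fix a threshold $\tau\in[0,1)$.

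The bound of [21, Theorem 2] concerns one program $f_1$, independent of the $z_i$, and a distribution $g_1$ over binary predictors $g_0$, with prior $\pi_1$. It reads
\begin{equation}\label{old}
R(f_1)\le R(f_1,S)+\tau+(1-\tau)\Big(P_1+\widehat{\mathrm{err}}+\frac{\KL(g_1,\pi_1)+\log(1/\delta)}{\lambda}+\frac\lambda n\Big).
\end{equation}
Here $P_1$ is the probability that $g_0(f)=1$ for $f\sim f_1$ and $g_0\sim g_1$. The term $\widehat{\mathrm{err}}$ is the empirical error of $g_1$ in predicting whether $R(f,S_i')-R(f,S)>\tau$, where $f$ is the classifier drawn with seed $\xi_i$.

We instead take hypotheses to be pairs $h=(\theta,g)$, where the regressor $g$ maps classifiers to $[\tau,1]$. For $z=(\xi,S')$ and $f=f_{\theta,\xi}$, define the residual and two losses by
\[
d(h,z)=R(f,S')-R(f,S)-g(f),\qquad\ell^+=\frac{d_+}{1-\tau},\qquad\ell^-=\frac{(-d)_+}{2}.
\]
For a posterior $Q$ on pairs, let $f_Q$ be the law of $f_{\theta,\xi}$ under $Q$ and a fresh seed. Let $\bar g(Q)$ be the corresponding mean of $g(f_{\theta,\xi})$. Like $P_1$, this can be evaluated by simulation without further data.

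\medskip\noindent\textbf{Theorem 4} (Improved Second-order Complexity Bound). \textit{Let the prior $P$ on pairs depend only on $S$, and let $\mathbf z$ be independent of $S$. Put $\varepsilon(Q)=(\KL(Q,P)+\log(\kappa_n/\delta))/n$.}

\textit{(a) With probability at least $1-\delta$, all $Q$ satisfy}
\begin{equation}\label{new}
R(f_Q)\le R(f_Q,S)+\bar g(Q)+(1-\tau)\,\klu\big(\hat L^+(Q),\varepsilon(Q)\big).
\end{equation}

\textit{(b) With probability at least $1-2\delta$, the same holds with $2\big[1-\klu(1-\hat L^-(Q),\varepsilon(Q))\big]$ subtracted from the right side.}

\textit{(c) Fix $\theta$ to represent $f_1$, take $g=\tau+(1-\tau)g_0$, and let $P,Q$ be induced by $\pi_1,g_1$. If $\kappa_n<\delta^{-7}$, the right side of Eq.~\ref{new} is strictly smaller than that of Eq.~\ref{old}, for every sample, every $g_1$ and every $\lambda>0$.}

\medskip\noindent\emph{Proof.} Condition on $S$. Since $-2\le d\le1-\tau$, both losses lie in $[0,1]$. For fixed $h$ and $\xi$, the mean of $R(f,S')$ is $R(f)$. Averaging $d=(1-\tau)\ell^+-2\ell^-$ over a fresh $z$ and over $Q$ therefore gives
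\[
R(f_Q)=R(f_Q,S)+\bar g(Q)+(1-\tau)L^+(Q)-2L^-(Q).
\]
Part (a) follows from Theorem 1 for $\ell^+$, since $L^-\ge0$. For (b), apply Theorem 1 also to $1-\ell^-$.

In (c), we have $\bar g(Q)=\tau+(1-\tau)P_1$ and $\KL(Q,P)=\KL(g_1,\pi_1)$. The loss $\ell^+$ vanishes unless $g_0(f)=0$ and $R(f,S')-R(f,S)>\tau$. Hence $\hat L^+(Q)\le\widehat{\mathrm{err}}$, and Eq.~\ref{compare} completes the proof. \eop

Because Eq.~\ref{new} holds for all $Q$ at once, it can be minimized over the program and the regressor together. The dependence of the program on the auxiliary data is paid for by the KL term, so the privacy transformation proposed in [21] is not needed. Theorem 2 may replace Theorem 1 in parts (a) and (b). Correcting a prediction by its observed residual follows prediction-powered inference [2], and the treatment of the two signs follows the split-kl method [22].

We note that the proof in [21] equates the predictor's error for the thresholded true gap with its expected error for the thresholded empirical gap. These differ in general. The argument above avoids this step by averaging the gap itself.

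\section{Results}

We compare the bounds by evaluating their formulas. The overheads, in nats, are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$n$ & $10^2$ & $10^3$ & $10^4$ & $10^5$ & $10^6$\\
\midrule
Maurer [13]: $\log(2\sqrt n)$ & 3.00 & 4.15 & 5.30 & 6.45 & 7.60\\
Theorem 1: $\log(\log n+10)$ & 2.68 & 2.83 & 2.96 & 3.07 & 3.17\\
\bottomrule
\end{tabular}
\end{center}
Theorem 1 has the smaller overhead for all $n\ge49$. For $n\ge240$ we have $\kappa_n<\sqrt n$, so it also improves on Eq.~\ref{maurer} with the exact Bernoulli exponential moment in place of $2\sqrt n$.

For the second-order bound, take $n=1000$, $\delta=0.05$, $\KL=10$ and $\widehat{\mathrm{err}}=0$. Apart from the common factor $1-\tau$, the statistical penalty in Eq.~\ref{old} is $0.228$ at the best $\lambda$. In Eq.~\ref{new} it is $0.0157$, and it would be $0.0170$ with Eq.~\ref{maurer} in place of Theorem 1. Most of the gain over [21] in this example thus comes from the fast rate of the kl form. The gain over [13] is the difference between the rows of the table, and matters most when the KL term is small.

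\section{Discussion}

We have reduced the overhead of the PAC-Bayes-kl risk bound from logarithmic to doubly logarithmic, and shown that it cannot be zero. This gives a tighter second-order complexity bound, which covers regression and joint training. Since Theorem 1 assumes only i.i.d.\ observations and a bounded loss, it can be substituted wherever Eq.~\ref{maurer} is used to bound a Gibbs risk.

We have not determined whether a constant overhead suffices. Such a result would resemble a dimension-free weak-type estimate for the heat maximal operator, which is also open [20]. Our bounds are for a fixed sample size, and we do not claim that they hold at data-dependent stopping times.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

[1] Alquier, P., Ridgway, J., \& Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. \emph{JMLR}, 17.

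[2] Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., \& Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382.

[3] Bazinet, M., Zantedeschi, V., \& Germain, P. (2026). Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128.

[4] Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. arXiv:0712.0248.

[5] Foong, A., Bruinsma, W., Burt, D., \& Turner, R. (2021). How tight can PAC-Bayes be in the small data regime? \emph{NeurIPS}.

[6] Garc\'ia-P\'erez, D., Parrado-Hern\'andez, E., \& Shawe-Taylor, J. (2025). Some theoretical improvements on the tightness of PAC-Bayes risk certificates for neural networks. arXiv:2510.07935.

[7] Germain, P., Lacasse, A., Laviolette, F., \& Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. \emph{ICML}.

[8] Hellstr\"om, F., \& Guedj, B. (2024). Comparing comparators in generalization bounds. \emph{AISTATS}.

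[9] Jang, K., Jun, K.-S., Kuzborskij, I., \& Orabona, F. (2023). Tighter PAC-Bayes bounds through coin-betting. \emph{COLT}.

[10] Langford, J. (2002). \emph{Quantitatively Tight Sample Complexity Bounds}. PhD thesis, Carnegie Mellon University.

[11] Langford, J., \& Seeger, M. (2001). Bounds for averaging classifiers. Technical report, Carnegie Mellon University.

[12] Lee, Y., Lee, J., Hwang, S. J., Yang, E., \& Choi, S. (2020). Neural complexity measures. \emph{NeurIPS}.

[13] Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

[14] McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. \emph{COLT}.

[15] Ming, J., Ramdas, A., Shen, Y., Wang, R., \& Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

[16] Rota, G.-C. (1962). An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.}, 68.

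[17] Spector, D., \& Stockdale, C. B. (2026). The weak-type (1,1) bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377.

[18] Stein, E. M., \& Str\"omberg, J.-O. (1983). Behavior of maximal functions in $\mathbb R^n$ for large $n$. \emph{Ark. Mat.}, 21.

[19] Viallard, P., Emonet, R., Habrard, A., Morvant, E., \& Zantedeschi, V. (2024). Leveraging PAC-Bayes theory and Gibbs distributions for generalization bounds with complexity measures. \emph{AISTATS}.

[20] Wang, Z., Yu, J., Zhang, F., Zhang, X., \& Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.

[21] Warrell, J., \& Gerstein, M. (2022). Higher-order generalization bounds: Learning deep probabilistic programs via PAC-Bayes objectives. arXiv:2203.15972.

[22] Wu, Y.-S., \& Seldin, Y. (2022). Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. \emph{NeurIPS}.

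\endgroup

\section*{Appendices}
\appendix

\section{Sample-size-free Bound}

We prove Theorem 2. We first show that a hypothesis with a moderate deviation matters only on a range of temperatures whose logarithmic length does not depend on $n$.

\medskip\noindent\textbf{Lemma 3.} \textit{Let $0<v<1$, $s^2=nv(1-v)$, $1\le k\le n-1$ and $\Lambda\ge1$. Put $f(x)=kx-n\log(1-v+ve^x)$. If $\sup_{x\ge0}f(x)\le\Lambda$, then every $\lambda>0$ with $f(\lambda)\ge1$ satisfies $|\log(s\lambda)|\le8\Lambda$.}

\medskip\noindent\emph{Proof.} The function $f$ is concave, vanishes at $0$, is positive at $\lambda$, and tends to $-\infty$. It therefore has a maximizer $x_*>0$. Let $V(x)=-f''(x)=nv_x(1-v_x)$, where $v_x=ve^x/(1-v+ve^x)$. Then
\[
|(\log V)'|\le1,\qquad V(0)=s^2,\qquad V_*:=V(x_*)=k(n-k)/n\ge1/2 .
\]
If $f(x)\ge0$ and $y=|x-x_*|$, Taylor's formula gives
\[
\Lambda\ge f(x_*)-f(x)\ge V_*\int_0^y(y-w)e^{-w}dw=V_*(y-1+e^{-y})\ge\frac{V_*y^2}{2+y}.
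\]
Hence $y\le\Lambda/V_*+\sqrt{2\Lambda/V_*}\le2\sqrt2\,\Lambda/\sqrt{V_*}\le4\Lambda$. Taking $x=0$ and $x=\lambda$ gives $x_*\le\min(4\Lambda,3\Lambda/\sqrt{V_*})$ and $\lambda\sqrt{V_*}\le6\Lambda$. Further,
\[
1\le f(\lambda)\le\lambda f'(0)=\lambda\int_0^{x_*}V(x)\,dx\le3\Lambda e^{4\Lambda}\lambda\sqrt{V_*}.
\]
Thus $|\log(\lambda\sqrt{V_*})|\le6\Lambda$. Since $|\log(s/\sqrt{V_*})|\le x_*/2\le2\Lambda$, the result follows. \eop

\noindent\emph{Proof of Theorem 2.} Fix $\epsilon\in(0,1/2]$, and put $\Lambda=\epsilon^{-2}$ and $\lambda_j=e^{\epsilon j}$ for $j\in\mathbb Z$. Concavity in $\lambda$ and $C_0=0$ give $\sup_jC_{\lambda_j}\ge(1-\epsilon)\kl_+$. As in [14], we apply change of measure to a slightly reduced exponent. With $W_h$ from Eq.~\ref{W}, this gives
\begin{equation}\label{power}
(1-\epsilon)^2n\,\kl_+(\hat L(Q),L(Q))\le\KL(Q,P)+\log\sup_j\int W_h(\lambda_j)^{1-\epsilon}dP .
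\end{equation}
For $v=1-L(h)\in(0,1)$ and $s^2=nv(1-v)$, let $I_h=[e^{-8\Lambda}/s,\,e^{8\Lambda}/s]$. Let $M_{h,j}$ be the value of $M_h$ at the point of $I_h$ nearest to $\lambda_j$, and put
\[
Z_h=\sup\{W_h(\lambda)^{1-\epsilon}:\lambda>0,\ \lambda\notin I_h\}.
\]
For $v\in\{0,1\}$, take $I_h=\emptyset$ and $M_{h,j}=1$; then $Z_h=1$ almost surely. In all cases,
\begin{equation}\label{split}
W_h(\lambda_j)^{1-\epsilon}\le1+Z_h+M_{h,j}.
\end{equation}

We claim that $\E Z_h\le5$. Let $0<v<1$. The function $\log W_h$ has the form $f$ of Lemma 3 with $k=\sum_iu_i$, so $Z_h$ is convex in $k$. By Jensen's inequality, replacing each $u_i$ by a Bernoulli variable of conditional mean $u_i$ can only increase $\E Z_h$. We may therefore take $k$ to be binomial.

Put $K=\sup_{x\ge0}f(x)$. Chernoff's bound gives $\Pr(K>y)\le e^{-y}$ for $y\ge0$. If $k=0$, then $Z_h\le1$. If $k=n$, which has probability $v^n$, then $Z_h\le v^{-n}$. Otherwise Lemma 3 gives $Z_h\le e$ unless $K>\Lambda$. Hence
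\[
\E Z_h\le e+1+\E\big[e^{(1-\epsilon)K}\mathbf 1_{K>\Lambda}\big]\le e+1+e^{-\epsilon\Lambda}/\epsilon\le5 .
\]

Apply Markov's inequality to $1+\int Z_hdP$, and apply Lemma 2 with $J=\lceil16\Lambda/\epsilon\rceil+1\le17\epsilon^{-3}$, each at level $\delta/2$. Note that $12+\frac{16}7\log(256J)\le32+7\log(1/\epsilon)$. By Eqs.~\ref{power} and \ref{split}, with probability at least $1-\delta$, all $Q$ satisfy
\[
(1-\epsilon)^2n\,\kl_+(\hat L(Q),L(Q))\le B+\log\big(32+7\log(1/\epsilon)\big).
\]

Now take a union bound over $\epsilon_m=\exp(-2^m)$, $m\ge1$, at levels $\delta/(m(m+1))$. Given $Q$ with $B<\infty$, choose $m=\lceil\log_2\beta\rceil$. As $\beta\ge2$, we have $32+7\cdot2^m\le30\beta$ and $m(m+1)\le13\log^2\beta$. Also $\epsilon_m\le e^{-\beta}\le e^{-2}$, so $(1-\epsilon_m)^{-2}\le1+3e^{-\beta}$. Therefore
\[
n\,\kl_+(\hat L(Q),L(Q))\le(1+3e^{-\beta})(B+H),\qquad H=\log(390\,\beta\log^2\beta)\le6+\beta .
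\]
Finally, $3e^{-\beta}(B+H)\le3(1+8e^{-2})<7$ and $\log390<6$. \eop

\section{Failure of the Conjectured Bound}

We prove Theorem 3. Put $t=1/\delta>1$. The prior will have two halves, which overfit at different temperatures. Each half nearly attains equality in Doob's inequality, and a small negative correlation between them raises the total failure probability above $1/t$.

We use one consequence of the central limit theorem. If $X_1,X_2,\dots$ are i.i.d.\ centered random vectors with finite covariance, then, jointly in the coordinates $l$,
\begin{equation}\label{clt}
\prod_{b=1}^m\big(1+m^{-1/2}X_{b,l}\big)\ \Rightarrow\ \exp\big(\Xi_l-\tfrac12\mathrm{Var}\,\Xi_l\big),
\end{equation}
where $\Xi$ is centered Gaussian with the same covariance. This follows by expanding the logarithm, since $\max_{b\le m}|X_b|/\sqrt m\to0$ in probability.

\textbf{Reduction to Gaussian mixtures.} Call a process on $\rho\in(0,1)$ a \emph{mixture} if it has the form
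\[
F(\rho)=\sum_l\nu_l\exp\big(\rho\langle\mu_l,G\rangle-\rho^2|\mu_l|^2/2\big),
\]
where $\nu$ is a finite probability vector, $\mu_l\in\mathbb R^d$, and $G$ is standard Gaussian. Convex combinations of mixtures are mixtures, as are products of mixtures on disjoint coordinates. We claim that it suffices to find a mixture and a finite set $\mathcal R\subset(0,1)$ with
\begin{equation}\label{goal}
\Pr\Big(\max_{\rho\in\mathcal R}F(\rho)>t\Big)>1/t .
\end{equation}

Let the input $x=(a,w)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,n^3\}$, and let the label $y$ be an independent uniform sign. Every classifier then has risk $1/2$. The prior draws $l\sim\nu$, and then draws independent signs $h(a,w)$ with means $\mu_{l,a}\sqrt{d/n}$, which is possible for large $n$.

For $\rho=\tanh(\lambda/2)$, Eq.~\ref{M} becomes $M_h(\lambda)=\prod_i(1+\rho\,h(x_i)y_i)$. With probability tending to one the inputs are distinct, and then
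\[
\int M_h(\lambda)\,dP=\sum_l\nu_l\prod_i\big(1+\rho\,\mu_{l,a_i}y_i\sqrt{d/n}\big).
\]
By Eq.~\ref{clt}, this converges in law to $F(\rho)$, jointly over $\mathcal R$. Since the loss is binary and the risk is constant, $\log M_h(\lambda)=nC_\lambda(\hat L(h),1/2)$ is affine in $\hat L(h)$. Thus Eq.~\ref{dv} is an equality for $dQ\propto M_h(\lambda)\,dP$. As $\kl_+\ge C_\lambda$, Eq.~\ref{goal} and the portmanteau theorem give Theorem 3.

\textbf{Approximating a martingale.} Fix $r\in\{\frac12,1\}$, $\sigma\in(0,1]$, $A>1$ and positive integers $K,m$. With independent standard Gaussians $G_{jb}$, define the mixture
\[
N_r(\rho)=\prod_{j=1}^K\prod_{b=1}^m\Big(1+\frac{\sigma e^{-r^2A^{2j}/2}}{\sqrt m}\big(e^{\rho A^jG_{jb}-\rho^2A^{2j}/2}-1\big)\Big).
\]
As $m\to\infty$, Eq.~\ref{clt} shows that its finite-dimensional laws converge to those of $\exp\sum_j(\Xi_j(\rho)-\frac12\mathrm{Var}\,\Xi_j(\rho))$. Here the $\Xi_j$ are independent centered Gaussian processes with
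\[
\mathrm{Cov}(\Xi_j(\rho),\Xi_j(\rho'))=\sigma^2\big(e^{-(r^2-\rho\rho')A^{2j}}-e^{-r^2A^{2j}}\big).
\]
Put $\rho_{r,i}=r(1-A^{-2i-1})$ for $1\le i\le K$. As $A\to\infty$, the covariance at $(\rho_{r,i},\rho_{r,i'})$ tends to $\sigma^2\mathbf 1\{j\le\min(i,i')\}$. In this iterated limit,
\[
(N_r(\rho_{r,i}))_{i\le K}\ \Rightarrow\ \big(\exp(\mathcal B_{i\sigma^2}-i\sigma^2/2)\big)_{i\le K},
\]
where $\mathcal B$ is a Brownian motion. The same covariance formula shows that $N_1(\rho_{1/2,i})\to1$ in probability.

Lastly, take $\sigma^2=2^{-k}$ and $K=k2^k$, and let $k\to\infty$. The maximum of the limiting vector increases to $\sup_{s\ge0}e^{\mathcal B_s-s/2}$. By optional stopping, this has the law of $1/U$, with $U$ uniform on $[0,1]$.

\textbf{Combining the two halves.} Let $\gamma$ be a further standard Gaussian. For $\alpha>0$, put $H_\pm(\rho)=\exp(\pm\rho\alpha\gamma-\rho^2\alpha^2/2)$. With $\gamma$, $N_{1/2}$ and $N_1$ independent, take
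\[
F=\tfrac12H_+N_{1/2}+\tfrac12H_-N_1,
\]
and let $\mathcal R$ consist of the $2K$ points $\rho_{r,i}$. At the points $\rho_{1,i}$, discard the first summand, which is nonnegative. This bounds $\max_{\mathcal R}F$ below by a variable which, under the three successive limits above, converges in law to
\[
Y=\tfrac12\max\big\{H_+(\tfrac12)/U_1+H_-(\tfrac12),\ H_-(1)/U_2\big\}.
\]
Here $U_1,U_2$ are uniform, and $U_1,U_2,\gamma$ are independent. By the portmanteau theorem, it remains to find $\alpha$ with $\Pr(Y>t)>1/t$.

Let $\E'$ denote expectation restricted to the event $|\gamma|\le\alpha^{-1/2}$. On this event, for small $\alpha$, the two entries of the maximum exceed $2t$ with conditional probabilities
\[
p_1=\frac{H_+(\frac12)}{2t-H_-(\frac12)},\qquad p_2=\frac{H_-(1)}{2t},
\]
and they do so independently given $\gamma$. Writing $\Delta=H_-(\frac12)-H_-(1)$, we obtain
\[
2t\Pr(Y>t)\ge2t\,\E'[p_2+p_1(1-p_2)]=\E'\big[H_-(1)+H_+(\tfrac12)+p_1\Delta\big].
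\]
Gaussian tail bounds give $\E'H_\pm(\rho)=1+O(\alpha^3)$, and hence $\E'\Delta=O(\alpha^3)$. Uniformly on the event,
\[
p_1=\frac1{2t-1}+\frac{(t-1)\alpha\gamma}{(2t-1)^2}+O(\alpha^2(1+\gamma^2)),\qquad\Delta=\frac{\alpha\gamma}2+O(\alpha^2(1+\gamma^2)),
\]
with constants depending only on $t$. It follows that
\[
2t\Pr(Y>t)\ge2+\frac{(t-1)\alpha^2}{2(2t-1)^2}+O(\alpha^3).
\]
The right side exceeds $2$ for small $\alpha>0$. This proves Eq.~\ref{goal}, and with it Theorem 3. \eop

\end{document}
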